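# Self-concordance of Gaussian distribution functions and a Newton method for linear chance constraints

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 90C15, 90C51, 60E15.

*Key words and phrases.* Chance constraints, singular normal distribution, self-concordance, interior point methods.

**Abstract.** We consider a linear objective over a compact convex set with a $\nu$-self-concordant barrier, subject to a joint chance constraint on $m$ linear inequalities with Gaussian right-hand side and probability level $p\in[2/3,1)$. We show that $\sqrt{m+\nu}$ Newton steps, up to a polylogarithmic factor, give accuracy $\varepsilon$ in both objective and probability. The bound does not depend on the correlation matrix, which may be singular, and no constraint qualification is needed. In a randomized implementation each step uses, up to logarithms, as many Gaussian probabilities as one gradient. The proof rests on two inequalities for regular Gaussian distribution functions at levels of at least $2/3$: a two-sided estimate for the Hessian of their logarithm, and a local self-concordance inequality.

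## 1. Introduction

A joint linear chance constraint has the form
$$\mathbb P(A\xi\le z)\ge p,\tag{1}$$
where $A$ has $m$ rows, $\xi$ is a random vector and $z$ depends on the decisions. For Gaussian $\xi$ the left-hand side is log-concave in $z$, so (1) defines a convex set [18]. The probability has to be computed numerically [7], and this is usually the expensive part of an optimization method. It is therefore natural to judge a method by the number of probabilities it requires.

Derivatives reduce to probabilities of the same kind. Let $\gamma$ be the standard Gaussian measure, and let $\varphi,\Phi$ be its one-dimensional density and distribution function. We call $F(z)=\gamma\{x:Ax\le z\}$ a *standardized regular* distribution function if $A$ is invertible with unit rows $a_j$. We write $\rho_{jk}=a_j^Ta_k$ and denote partial derivatives by $F_j,F_{jk}$, and so on.

**Theorem 1.1** ([18], p. 204; [8], Th. 3.3). *For standardized regular $F$,*
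$$F_j(z)=\varphi(z_j)\,F^{(j)}(T_jz),\qquad (T_jz)_k=\frac{z_k-\rho_{jk}z_j}{(1-\rho_{jk}^2)^{1/2}}\quad(k\ne j).$$
*Here $F^{(j)}$ is the standardized regular distribution function in dimension $m-1$ whose rows are the normalized projections of the $a_k$ onto $a_j^\perp$.*

In particular, $F$ is smooth, $F_j>0$, and $F_{jk}>0$ for $j\ne k$.

Henrion and Möller [8] proved such a formula for singular distributions under a nondegeneracy condition and used it in a cutting plane method. They observed that it can be iterated, and left open whether second derivatives are worth computing ([8], Section 4.4). This paper answers the question in terms of worst-case complexity.

## 2. Optimization under linear chance constraints with Gaussian distribution

We study the problem
$$\min\{c^Tx:\ x\in X,\ \mathbb P(A\xi\le Bx+b)\ge p\}.\tag{2}$$
After an affine change of the random vector and a scaling of the rows, we may take $\xi\sim\mathcal N(0,I_s)$ and $A$ of order $(m,s)$ with unit rows. Nothing else is assumed about $A$. Our standing assumptions are:

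* **(A1)** $2/3\le p<1$, and (2) is feasible, with optimal value $\mathrm{opt}$.
* **(A2)** $X\subset\mathbb R^n$ is compact and convex with nonempty interior. A $\nu$-self-concordant barrier $\Theta$ for $X$ and its minimizer $x^0$ are given.
* **(A3)** The objective is scaled to vary by at most $1$ on $X$, and $\|Bx+b\|_\infty\le R$ on $X$, where $R\ge1$.

Thus $\Theta$ is convex, tends to infinity at $\partial X$, and satisfies
$$|D^3\Theta[h,h,h]|\le2D^2\Theta[h,h]^{3/2},\qquad D\Theta[h]^2\le\nu D^2\Theta[h,h].$$
The logarithmic barrier of a polytope with $\nu$ inequalities is an example. Finding $x^0$ involves no probabilities.

We use three facts from [16], Chapter 2. First, $x+h\in X$ if $D^2\Theta(x)[h,h]\le1$. Second, $D\Theta(x)[x'-x]\le\nu$ for $x'\in X$. Third, let $\|\cdot\|_\omega$ be the Hessian norm of a convex function $\Psi$ at $\omega$. If $|D^3\Psi[g,g,g]|\le2S\|g\|^3$ for all $g$ at all points of $[\omega,\omega+h]$, and $S\|h\|_\omega<1$, then
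$$(1-S\|h\|_\omega)\|g\|_\omega\le\|g\|_{\omega+h}\le(1-S\|h\|_\omega)^{-1}\|g\|_\omega.\tag{3}$$

The classical barrier $-\log(\log\mathbb P(A\xi\le z)-\log p)$ does not fit this theory. For singular distributions it need not be differentiable, and among regular ones it has no uniform self-concordance constant (Section 4.3).

We shall show that the constant is controlled by the gradient and the *diagonal* of the Hessian. The diagonal can in turn be controlled by adding independent noise to each inequality. Choosing the noise proportional to the current slack leads to the main result, Theorem 3.3. Section 4 treats precision, the cost of a step and earlier work. Section 5 gives an example.

## 3. Main result

Throughout, $C$ denotes absolute constants and $|\cdot|$ the Euclidean norm. For now, $F$ is standardized regular. The directions $z$ and $Ay$ dilate and translate the polyhedron $\{Ax\le z\}$. Accordingly, put
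$$|v|_z=\inf\{|\alpha|+|y|:\ v=\alpha z+Ay\}.$$
The following lemma is proved in the appendix.

**Lemma 3.1.** *For each $i$ there is a constant $C_i$ with the following property. If $G$ is one of the functions $F$, $F_j$ or $(1-\rho_{jk}^2)^{1/2}F_{jk}$ $(j\ne k)$, then*
$$|D^iG(z)[v_1,\dots,v_i]|\le C_i\,G(z)\log^{C_i}\!\Big(\frac{em}{G(z)}\Big)\prod_l|v_l|_z .$$

Fix $z$ with $F(z)\ge2/3$, and put
$$F_{\min}=\min_jF_j(z),\qquad\kappa=\min_{j\ne k}(1-\rho_{jk}^2),\qquad L=\log\frac{em}{\kappa F_{\min}},$$
with $\kappa=1$ if $m=1$. **We write $a\lesssim a'$ for $a\le CL^Ca'$.** Define
$$V=-\log F,\qquad\lambda=-\nabla V(z),\qquad H=\nabla^2V(z),\qquad\tilde F_{jk}=F_{jk}+F_{\min}/m,$$
and write $H(h)=h^THh$ and $\|h\|_\lambda^2=\sum_j\lambda_jh_j^2$. Since $F\le\Phi(z_j)$ and $F_j\le\varphi(z_j)$, we have $2/5\le z_j\le\sqrt{2L}$.

For $i\le3$ and directions with $|v_l|_z\le1$, Lemma 3.1 gives
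$$|D^iF|\lesssim1,\qquad|D^iF_j|\lesssim F_j,\qquad|D^iF_{jk}|\lesssim\tilde F_{jk}\quad(j\ne k).\tag{4}$$
For the last estimate, either $G\ge e^{-4L}$ and the logarithm is at most $5L$, or $G\log^C(em/G)\lesssim\sqrt G\le\sqrt\kappa F_{\min}/m$. The first estimate, in direction $z$, gives $\sum_j\lambda_j\lesssim1$.

**Theorem 3.1.** *Let $F$ be standardized regular and $F(z)\ge2/3$. For $h\in\mathbb R^m$ put $f_j=h_j/z_j$ and*
$$\mathcal E(h)=\sum_{j<k}\tilde F_{jk}(f_j-f_k)^2+\sum_jF_jh_j^2 .$$
*Then $\mathcal E(h)\lesssim H(h)\lesssim\mathcal E(h)$. In particular, $\|h\|_\lambda^2\lesssim H(h)$.*

*Proof.* For $G$ as in Lemma 3.1, the function $y(t)=\log(em/G(tz))$ satisfies $|y'|\le Cy^C$ on $[1/2,1]$. Hence there is $K_1\lesssim1$, $K_1\ge 2$, with the following property: if $y\le5L$ somewhere on $I=[1-1/K_1,1]$, then $y$ varies by at most $\log2$ on $I$. So, for $v_l=z$ and $t\in I$, (4) remains true with its left-hand sides evaluated at $tz$ and its right-hand sides at $z$.

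Every symmetric matrix $M$ satisfies
$$h^TMh=\sum_jz_j(Mz)_jf_j^2-\sum_{j<k}M_{jk}z_jz_k(f_j-f_k)^2.\tag{5}$$
Apply this to $M=\frac{d^i}{dt^i}\nabla^2F(tz)$ for $i\le2$, where $(Mz)_j=D^{i+1}F_j(tz)[z,\dots,z]$. By (4),
$$\Big|\frac{d^i}{dt^i}D^2F(tz)[h,h]\Big|\lesssim\mathcal E(h).$$
Also by (4), $|\frac{d^i}{dt^i}DF(tz)[h]|\lesssim\sum_jF_j|h_j|\lesssim\|h\|_\lambda$. The chain rule now shows that $\psi(t)=D^2V(tz)[h,h]$ satisfies
$$|\psi|+|\psi'|+|\psi''|\lesssim\mathcal E(h)\quad\text{on }I.\tag{6}$$
This contains the upper bound for $H$. Moreover, $H(h)\ge-D^2F[h,h]/F$, so (4) and (5) give
$$\mathcal E(h)\lesssim H(h)+\|h\|_\lambda^2.\tag{7}$$
It remains to prove $\|h\|_\lambda^2\lesssim H(h)$.

Put $Q_j(h)=-D^2\log F_j(z)[h,h]$. Theorem 1.1 and the log-concavity of $F^{(j)}$ give $Q_j(h)\ge h_j^2$. Let $\Gamma=\operatorname{diag}(\lambda)^{-1}H$. Since $\log\lambda_j=\log F_j+V$ and $D\log\lambda_j[h]=-(\Gamma h)_j$, differentiating $\lambda_j$ twice yields
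$$D^3V[h,h,v]=\sum_jv_j\lambda_j\big(Q_j(h)-(\Gamma h)_j^2-H(h)\big).\tag{8}$$
For $v=z$ this reads
$$\sum_jz_j\lambda_jQ_j(h)=\psi'(1)+\sum_jz_j\lambda_j\big((\Gamma h)_j^2+H(h)\big).\tag{9}$$

The operator $\Gamma$ is self-adjoint and nonnegative with respect to $\|\cdot\|_\lambda$. Let $\mu$ be its smallest eigenvalue, with eigenvector $h$ normalized by $\|h\|_\lambda=1$. We may assume $\mu\le1$. Then $\psi(1)=\mu$, and $|\psi''|\lesssim1$ on $I$ by (6) and (7). As $V$ is convex, $\psi\ge0$, and Taylor's formula gives
$$\psi'(1)\le\frac\mu\theta+\frac\theta2\sup_I|\psi''|\qquad(0<\theta\le1/K_1).$$
Taking $\theta=\sqrt\mu/K_1$, or $\theta\to0$ if $\mu=0$, we obtain $\psi'(1)\lesssim\sqrt\mu$. Thus the right-hand side of (9) is $\lesssim\sqrt\mu$. Its left-hand side is at least $2/5$. Hence $1\lesssim\mu$. □

**Theorem 3.2.** *Let $F$ be standardized regular and $F(z)\ge2/3$. Then, for all $h$,*
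$$|D^3V(z)[h,h,h]|\lesssim\chi\,H(h)^{3/2},\qquad\text{where }\ \chi=\max_j\frac{\sqrt{H_{jj}}}{\lambda_j}.$$

*Proof.* We have $H(h)\le\|h\|_\lambda\|\Gamma h\|_\lambda$, so Theorem 3.1 gives $\mathcal E(h)\lesssim H(h)\lesssim\|\Gamma h\|_\lambda^2$. By (6) and (9), $\sum_j\lambda_jQ_j(h)\lesssim\|\Gamma h\|_\lambda^2$. Since every $Q_j$ is nonnegative, (8) implies
$$|D^3V[h,h,v]|\lesssim\|v\|_\infty\|\Gamma h\|_\lambda^2\qquad\text{for all }h,v.\tag{10}$$
We apply this along the flow $h_t=e^{-t\Gamma}h$, with $z$ fixed.

A solution of $v'=-\Gamma v$ satisfies
$$v_j'=\sum_kF_{jk}v_k/F_j-\lambda^Tv.$$
Let $j$ attain $a=\max_k|v_k|/z_k$, say with $v_j\ge0$. Since $F_{jk}\ge0$ for $k\ne j$, (4) gives
$$v_j'\le a\big(DF_j[z]/F_j+\lambda^Tz\big)\lesssim a.$$
By Gronwall's inequality there is $t_0>0$ with $1/t_0\lesssim1$ such that $\|e^{-t\Gamma}v\|_\infty\lesssim\|v\|_\infty$ for all $v$ and $0\le t\le t_0$.

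Next, $\frac d{dt}H(h_t)=-2\|\Gamma h_t\|_\lambda^2$, and $\|\Gamma h_t\|_\lambda$ is nonincreasing. Therefore
$$t_0\|\Gamma h_{t_0}\|_\lambda^2\le\int_0^{t_0}\|\Gamma h_t\|_\lambda^2\,dt\le\tfrac12H(h).$$
By the symmetry of $D^3V$,
$$D^3V[h,h,h]=D^3V[h_{t_0},h_{t_0},h_{t_0}]+3\int_0^{t_0}D^3V[h_t,h_t,e^{-t\Gamma}\Gamma h]\,dt .$$
Applying (10) to both terms gives
$$|D^3V[h,h,h]|\lesssim\big(\|h\|_\infty+\|\Gamma h\|_\infty\big)H(h).$$
The Cauchy–Schwarz inequality for $H$ gives $\|\Gamma h\|_\infty\le\chi H(h)^{1/2}$. Finally, Theorem 3.1 gives $h_j^2\lesssim H(h)/\lambda_j$ and $\lambda_j\lesssim H_{jj}$, so $\|h\|_\infty\lesssim\chi H(h)^{1/2}$. □

We return to an arbitrary matrix $A$. For $\tau\in(0,\infty)^m$, and $\zeta\sim\mathcal N(0,I_m)$ independent of $\xi$, put
$$F^\tau(u)=\mathbb P(a_j^T\xi+\tau_j\zeta_j\le u_j\ \ \forall j)=\mathbb E\prod_j\Phi\Big(\frac{u_j-a_j^T\xi}{\tau_j}\Big).\tag{11}$$
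This function is standardized regular in the variables $u_j/\sigma_j$, where $\sigma_j=(1+\tau_j^2)^{1/2}$. From now on $V,\lambda,H$ refer to $F^\tau$ at $u$, and $L$ refers to its standardization. The heat equation gives
$$\tau_j\,\partial V/\partial\tau_j=-q_j,\qquad q_j:=\tau_j^2F^\tau_{jj}/F^\tau.$$

**Lemma 3.2.** *If $F^\tau(u)\ge2/3$, then*
$$H_{jj}\lesssim\frac{\lambda_j}{\tau_j},\qquad|q_j|\lesssim\lambda_j\tau_j,\qquad\sum_j\frac{Dq_j[h]^2}{\lambda_j\tau_j}\lesssim H(h).$$

*Proof.* The assertions are invariant under division of $u_j,\tau_j,h_j$ by $\sigma_j$. So we may consider a standardized $F$ at $z$ whose correlation matrix dominates $\operatorname{diag}(\tau_j^2)$, with $\tau_j\le1$. The $j$th unit vector then satisfies $|e_j|_z\le1/\tau_j$. By (4),
$$|F_{jj}|+|DF_{jj}[z]|\lesssim F_j/\tau_j,\qquad|F_{jjk}|\lesssim\tilde F_{jk}/\tau_j\quad(k\ne j).$$
The first two assertions follow, because $H_{jj}=\lambda_j^2-F_{jj}/F$.

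From $\sum_{k\ne j}z_kF_{jk}=DF_j[z]-z_jF_{jj}$ we get $\sum_{k\ne j}\tilde F_{jk}\lesssim F_j/\tau_j$. Furthermore,
$$Dq_j[h]=\frac{\tau_j^2}F\Big(f_j\,DF_{jj}[z]+\sum_{k\ne j}F_{jjk}z_k(f_k-f_j)\Big)-q_j\lambda^Th .$$
The Cauchy–Schwarz inequality gives
$$\frac{Dq_j[h]^2}{\lambda_j\tau_j}\lesssim\lambda_jh_j^2+\sum_{k\ne j}\tilde F_{jk}(f_k-f_j)^2+\lambda_j\|h\|_\lambda^2 .$$
Sum over $j$ and apply Theorem 3.1. □

We can now describe the method. Let $0<\varepsilon\le1-p$, and put
$$\ell=\log\frac{m\nu R}\varepsilon,\quad N=\nu+2m+1,\quad M=\frac{4m}\varepsilon,\quad\bar t=\frac{6N}\varepsilon,\quad v_0=\log\frac1p\ge\varepsilon .$$
The variables are $\omega=(x,y,u)\in\mathbb R^n\times\mathbb R\times\mathbb R^m$, with slacks $w=Bx+b+y\mathbf 1-u$. Define
$$\Psi_{t,\tau}(\omega)=t(c^Tx+My)+\Theta(x)-\log y-\sum_j\log w_j-m\log\big(v_0-V(u)\big).$$
This function is convex in $\omega$, and $F^\tau(u)>p$ on its domain. With $T=m/(v_0-V(u))$, its Hessian norm is
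$$\|h\|^2=D^2\Theta[h_x,h_x]+\frac{h_y^2}{y^2}+\sum_j\frac{h_{w,j}^2}{w_j^2}+T\,H(h_u)+\frac{(T\lambda^Th_u)^2}m,\tag{12}$$
where $h_w$ is the change of $w$ induced by $h$. Let $\|\cdot\|_*$ be the dual norm. The Cauchy–Schwarz inequality gives $\|\nabla\Psi_{0,\tau}\|_*\le\sqrt N$.

The method has two parameters $\vartheta,\eta$, fixed below. It starts at the point given by Lemma 6.1 and repeats the following steps until $t\ge\bar t/2$:

1. Replace $\omega$ by $\omega+h$, where $h$ differs from the Newton step for $\Psi_{t,\tau}$ by at most $\eta/20$ in the norm (12).
2. Set $\tau=\vartheta w$.
3. Multiply $t$ by $1+\eta/(2\sqrt N)$.

**Definition 3.1.** A pair $(\omega,\tau)$ is *controlled* if $\omega$ lies in the domain of $\Psi_{t,\tau}$ and, for all $j$,
$$\tfrac14\le T\lambda_jw_j\le4,\qquad\tfrac12\vartheta\le\tau_j/w_j\le2\vartheta,\qquad w_j\ge(4\bar tM)^{-1}.$$
A triple $(\omega,t,\tau)$ is *centered* if $(\omega,\tau)$ is controlled, $\tau=\vartheta w$, $0<t\le\bar t$ and $\|\nabla\Psi_{t,\tau}(\omega)\|_*\le\eta$.

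For $d\in\mathbb R^m$ write $\partial_d=\sum_jd_j\tau_j\,\partial/\partial\tau_j$.

**Lemma 3.3.** *There is an absolute constant $C_0$ with the following property. Let $0<\vartheta\le1/2$, $K=C_0(\ell+\log(1/\vartheta))^{C_0}$ and $S=K/\sqrt\vartheta$. At every controlled pair, $T\le e^{C\ell}$, $L\le C(\ell+\log(1/\vartheta))$, and:*

1. *$|D^3\Psi[h,h,h]|\le2S\|h\|^3$ and $Tw_j^2H_{jj}\le S^2$.*
2. *The derivatives of $\log w_j$, $\log T$ and $\log\lambda_j$ in direction $h$ are at most $S\|h\|$ in absolute value.*
3. *$|\partial_d\log T|\le K|d|$ and $|\partial_d\log\lambda_j|\le K|d|$.*
4. *$|\partial_dD\Psi[h]|\le K\sqrt\vartheta\,|d|\,\|h\|$.*

*Proof.* If $V(u)\le v_0/2$, then $T\le2m/\varepsilon$. Otherwise put $a=(2\log(8m/\varepsilon))^{1/2}$. Since $u>0$, the union bound gives $V(u+a\sigma)\le\varepsilon/4$. Convexity then yields $a\sum_j\lambda_j\sigma_j\ge\varepsilon/4$. On the other hand,
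$$T\lambda_j\sigma_j\le4(1+\tau_j)/w_j\le16\bar tM+4.$$
So $T\le e^{C\ell}$ in both cases. By Definition 3.1,
$$\vartheta/8\le T\lambda_j\tau_j\le8\vartheta.\tag{13}$$
After standardization, $F_{\min}\ge\vartheta/(12T)$ and $\kappa\ge\min_j\tau_j^2/\sigma_j^2$. This proves the bound on $L$.

Lemma 3.2 and (13) give $\chi^2\lesssim T/\vartheta$ and $Tw_j^2H_{jj}\lesssim1/\vartheta$. The third derivative of the last term of $\Psi$ is
$$T\,D^3V+\frac{3T^2}m\,DV\,D^2V+\frac{2T^3}{m^2}(DV)^3.$$
Theorem 3.2 is invariant under scaling of the coordinates, so the first summand is $\lesssim\|h\|^3/\sqrt\vartheta$ in absolute value. By (12), the other two contribute at most $5\|h\|^3$. This proves 1. Assertion 2 follows from (12) and $|D\log\lambda_j[h]|\le\chi H(h_u)^{1/2}$.

Again by Lemma 3.2 and (13),
$$|\partial_d\log T|=\frac Tm\Big|\sum_jd_jq_j\Big|\lesssim\frac{\vartheta|d|}{\sqrt m},\qquad|\partial_dDV[h_u]|\lesssim|d|\Big(\frac\vartheta T\,H(h_u)\Big)^{1/2}.$$
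Taking $h_u=e_j$ and using the bound on $\chi$ gives 3. The only part of $D\Psi[h]$ that depends on $\tau$ is $T\,DV[h_u]$, and $|T\,DV[h_u]|\le\sqrt m\|h\|$. So the product rule gives 4. □

Fix $\vartheta=(C_1\ell)^{-C_1}$ and $\eta=1/(1000S)$. Here $C_1$ is an absolute constant so large that
$$K\sqrt\vartheta\le\tfrac1{40},\qquad2m(1+T)\,\Phi(-1/\vartheta)\le\varepsilon\quad\text{at all controlled pairs}.\tag{14}$$
This is possible because $K$ grows only polylogarithmically in $1/\vartheta$. Note that $1/\eta\le C\ell^C$.

**Theorem 3.3.** *Assume (A1)–(A3), and let $0<\varepsilon\le1-p$. For every matrix $A$ with unit rows, the method stops after at most*
$$C\sqrt{m+\nu}\;\log^C(m\nu R/\varepsilon)$$
*iterations, where $C$ is an absolute constant. Its final point $x\in X$ satisfies*
$$c^Tx\le\mathrm{opt}+\varepsilon,\qquad\mathbb P(A\xi\le Bx+b)\ge p-\varepsilon .$$

*Proof.* By Lemma 6.1, the initial triple is centered and has $t\ge e^{-C\ell}$. We show that every iteration preserves centeredness. The bound on the number of iterations then follows from step 3.

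*Neighborhood of a centered triple.* We have $w_j\,\partial\Psi/\partial u_j=1-T\lambda_jw_j$. The direction that changes only $u_j$, by the amount $w_j$, has squared norm at most $17+S^2$. Hence $|1-T\lambda_jw_j|\le5S\eta<1/2$. Similarly, the derivative in $y$ gives
$$\Big|tM-\frac1y-\sum_j\frac1{w_j}\Big|\le\eta\Big(\frac1y+\sum_j\frac1{w_j}\Big),$$
so $w_j\ge(2\bar tM)^{-1}$. Thus every inequality defining a controlled pair holds with a factor $2$ to spare.

Consider a path that starts at this pair and consists of two kinds of pieces: segments in $\omega$ of total length at most $1/(10S)$ in the local norm, and one change $\tau_j\mapsto\tau_je^{\alpha d_j}$, $0\le\alpha\le1$, with $|d|\le1/(10K)$. While the path is controlled, Lemma 3.3 shows that the logarithms of the three quantities in Definition 3.1 change by at most $1/2<\log2$. The path cannot reach the boundary of the domain, because $T$ stays bounded and (12) contains the barrier norms of $x,y,w$. By continuity, the whole path is controlled. Together with (3), this covers all points used below.

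*Step 1.* We have $\|h\|\le1.05\eta$. By (3), the gradient at $\omega^+=\omega+h$ has dual norm at most
$$1.01\,(\eta/20+2S\|h\|^2)\le\eta/10.$$
The vector $d_j=\log(w_j^+/w_j)$ satisfies $|d|\le2\eta$.

*Step 2.* Let $\Psi_\alpha$ be the function belonging to $(\tau_je^{\alpha d_j})_j$, and let $\|\cdot\|_\alpha$ be its norm at $\omega^+$. We claim that
$$\tfrac12\|\cdot\|_0\le\|\cdot\|_\alpha\le2\|\cdot\|_0\qquad(0\le\alpha\le1).\tag{15}$$
Suppose this holds on $[0,\alpha_1]$. Let $\|g\|_0=r:=1/(50S)=20\eta$, and put
$$J(\alpha)=D\Psi_\alpha(\omega^++g)[g]-D\Psi_\alpha(\omega^+)[g].$$
By (3), $J(\alpha)/\|g\|_\alpha^2\in[0.92,1.09]$. By Lemma 3.3 and (14),
$$|J'|\le K\sqrt\vartheta\cdot2\eta\cdot4.1r\le0.011\,r^2.$$
Hence $\|g\|_\alpha^2/r^2\in[0.8,1.25]$ on $[0,\alpha_1]$. This is strictly stronger than (15), so the claim follows by continuity.

For every $g$ we now have
$$|D\Psi_1(\omega^+)[g]|\le\big(\eta/10+4K\sqrt\vartheta\,\eta\big)\|g\|_0\le0.4\,\eta\,\|g\|_1 .$$

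*Step 3.* With $\theta=\eta/(2\sqrt N)$,
$$\nabla\Psi_{(1+\theta)t,\tau}=(1+\theta)\nabla\Psi_{t,\tau}-\theta\nabla\Psi_{0,\tau}.$$
Its dual norm is at most $0.4(1+\theta)\eta+\eta/2\le\eta$. So the new triple is centered.

*Accuracy.* Consider the final triple. By (3), $\Psi(\omega+h)>\Psi(\omega)$ whenever $\|h\|=4\eta$. So $\Psi$ has a minimizer $\hat\omega$ within distance $4\eta$ of $\omega$. The pair $(\hat\omega,\tau)$ is controlled, and stationarity in $u$ gives $\hat T\hat\lambda_j=1/\hat w_j$.

Let $x^*$ solve (2), and put $z^*=Bx^*+b$ and $u^*=z^*+\tau/\vartheta$. Then $F^\tau(u^*)\ge p\,\Phi(1/\vartheta)^m$, so $\hat T(V(u^*)-v_0)\le1$ by (14). Convexity of $V$ gives
$$\sum_j\frac{\hat u_j-u_j^*}{\hat w_j}\le\hat T\big(V(u^*)-V(\hat u)\big)\le m+1 .$$
With $\hat z=\hat u+\hat w$ and $\tau_j\le2\vartheta\hat w_j$, it follows that $\sum_j(\hat z_j-z_j^*)/\hat w_j\le4m+1$. Stationarity in the direction $(x^*-\hat x,-\hat y,0)$ yields
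$$t(c^T\hat x+M\hat y-\mathrm{opt})=D\Theta(\hat x)[x^*-\hat x]+1+\sum_j\frac{\hat z_j-z_j^*}{\hat w_j}\le2N .$$
Passing from $\hat\omega$ to $\omega$ changes the left-hand side by at most $4\eta(\eta+\sqrt N)\le N$. Since $t\ge3N/\varepsilon$, we obtain $c^Tx+My\le\mathrm{opt}+\varepsilon$. By (A3), $y\le2/M=\varepsilon/(2m)$.

Finally, $\tau=\vartheta w$ and (14) give
$$\mathbb P(A\xi\le u+w)\ge F^\tau(u)-m\Phi(-1/\vartheta)\ge p-\varepsilon/2 .$$
Lowering the right-hand side $u+w$ by $y\mathbf 1$ costs probability at most $my\le\varepsilon/2$. □

## 4. Discussion of the result

**4.1. Reduction to function values and control of precision.** Even if the original distribution is singular, the method evaluates only the regular functions (11). By Theorem 1.1, each $F_j$ and each $F_{jk}$ $(j\ne k)$ requires one probability. In standardized coordinates,
$$F_{jj}=-z_jF_j-\sum_{k\ne j}\rho_{jk}F_{jk}.$$
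Hence $O(m^2)$ probabilities give the full Newton system.

Polynomial precision suffices. Consider a centered triple, and use standardized coordinates for $u$. By Lemma 3.3, the numbers $F_j$, $\tilde F_{jk}$, $\kappa$, $v_0-V$ and the eigenvalues of $\mathcal E$ lie in $[e^{-C\ell},e^{C\ell}]$. By (11), the partial derivatives of $F$ up to order three are bounded everywhere by $e^{C\ell}$.

Consequently, for each $C'$ there is $C''$ such that probabilities with absolute error $e^{-C''\ell}$ provide:

* $F,T,F_j,\tilde F_{jk}$ with relative error $e^{-C'\ell}$;
* $DF_j[v]$ with error $e^{-C'\ell}|v|$, from a difference quotient of two values of $F_j$.

These errors affect only the $u$-part of the Newton system. By Theorem 3.1, $\|h\|^2\ge T\,H(h_u)\ge e^{-C\ell}|h_u|^2$. So for large $C'$ they lie within the tolerance of step 1.

**4.2. A Newton step costs about as much as a gradient.** The form $\mathcal E$ is a graph Laplacian plus a diagonal, and such forms have sparse approximations. Most of the $F_{jk}$ are therefore not needed.

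**Theorem 4.1.** *Under the assumptions of Theorem 3.3, the method has a randomized implementation that succeeds with probability at least $1-\varepsilon$ and uses at most*
$$C\,m\sqrt{m+\nu}\;\log^C(m\nu R/\varepsilon)$$
*values of regular Gaussian distribution functions of dimension at most $m$. Each value is needed to absolute precision $(\varepsilon/(m\nu R))^C$. The remaining work consists of polynomially many real operations and evaluations of $\nabla\Theta$ and $\nabla^2\Theta$.*

*Proof.* Fix an iteration and use standardized coordinates. Write
$$\mathcal E=D+\sum_e\tilde F_eb_eb_e^T,\qquad D=\operatorname{diag}(F_j),$$
where $e=\{j,k\}$ runs over pairs and $b_e=e_j/z_j-e_k/z_k$. Put $\mathcal E_\alpha=\mathcal E+\alpha D$. We construct matrices $P_\alpha$ with
$$\tfrac12\mathcal E_\alpha\preceq P_\alpha\preceq\tfrac32\mathcal E_\alpha .\tag{16}$$
For $\alpha=e^{C\ell}$, take $P_\alpha=\alpha D$. We then halve $\alpha$ repeatedly until $\alpha\le1$.

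Given $P_{2\alpha}$, compute $\pi_e=b_e^TP_{2\alpha}^{-1}b_e$. The numbers $\tilde F_e\pi_e$ are within a factor $3$ of $\tilde F_eb_e^T\mathcal E_\alpha^{-1}b_e$, and the latter sum to at most $m$.

For $j\notin J$, the sum $\sum_{k\in J}\tilde F_{jk}\pi_{jk}$ is a directional derivative of $F_j$ plus a known term. By Section 4.1, two probabilities give it with negligible relative error. We compute the $m$ row sums, choose a row accordingly, and bisect its index set repeatedly. This samples a pair $e$ with a known probability
$$p_e\ge\frac{\tilde F_e\pi_e}{2\sum_{e'}\tilde F_{e'}\pi_{e'}},$$
using $O(\ell)$ further probabilities per sample.

Draw $k=\lceil Cm\ell\rceil$ independent pairs. Let $P_\alpha$ be the average of the corresponding matrices
$$(1+\alpha)D+\tilde F_eb_eb_e^T/p_e.$$
After conjugation by $\mathcal E_\alpha^{-1/2}$, these matrices are positive semidefinite, with mean $I$ and norm at most $13m$. The matrix Chernoff inequality ([21], Th. 1.1) states that the spectrum of their average lies in $[2/3,4/3]$, except with probability $2m\,e^{-k/(Cm)}$. This gives (16), with room for the evaluation errors. A union bound covers all values of $\alpha$ and all iterations.

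Now replace $H$ in (12) by the last $P_\alpha$. By Theorem 3.1, this gives a preconditioner for $\nabla^2\Psi$ with condition number at most $C\ell^C$. Hence $C\ell^C$ preconditioned Richardson iterations produce the step required in step 1. Each iteration needs one product $Hv$, that is, the $m$ derivatives $DF_j[v]$. The iteration is a contraction in the norm (12), so evaluation errors accumulate at most linearly.

Altogether, one Newton step uses at most $Cm\ell^C$ probabilities. □

**4.3. Why the noise is needed.** Take two rows $(\cos\alpha,\pm\sin\alpha)$ and $z=(1+t\alpha,1-t\alpha)$. Conditioning on $\xi_2$ gives, as $\alpha\downarrow0$,
$$F(z)=\Phi(1)-\alpha\,\varphi(1)\,\mathbb E|t-\xi_2|+O(\alpha^2).$$
The expansion may be differentiated in $t$, since a shift of $\xi_2$ moves $t$ into the density.

At $t=1$, the second and third $t$-derivatives of $V$ both have exact order $\alpha$. The same holds for the classical barrier with $p=2/3$. Their self-concordance constants are thus at least of order $\alpha^{-1/2}$. Here $\chi$ also has order $\alpha^{-1/2}$, so Theorem 3.2 is sharp up to its logarithmic factor.

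**4.4. Comparison with cutting planes.** The best general cutting plane bounds require about $n$ gradients, up to logarithms [12]. At high accuracy, order $n$ is unavoidable for general convex problems accessed through values and gradients [15]. With the formula of [8], this amounts to about $nm$ probabilities. When $n$ and $\nu$ are of order $m$, Theorem 4.1 lowers the bound from $m^2$ to $m^{3/2}$, up to logarithms. The iteration count is then, up to logarithms, the classical path-following count for a linear program with $m$ inequalities.

For $n\ll\sqrt{m+\nu}$, the cutting plane bound remains better. Our theorems count probabilities and do not make a single probability cheaper. The logarithmic exponents are large, and no claim is made about the practical speed of this short-step method.

**4.5. Relation with existing results.** Logarithmic barrier methods for chance constraints are classical [18], and Hessian formulae appear in [8] and [2]. We know of no earlier Newton complexity bound for (2) that is uniform in $A$. Self-concordant barriers exist for every convex body [16], [3], but those constructions involve further integration over the body or its polar. A damped Newton method for the related semi-discrete transport problem is analyzed in [10], with constants that depend on the geometry of the data.

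Several ideas in the proofs have predecessors.

* Additive polylogarithmic bounds for Gaussian surface area and dilation derivatives of polytopes are in [14] and [4]. Bounds for higher derivatives, obtained by passing to faces, are in [5] and [6]. Lemma 3.1 differs in that its bound is proportional to the probability of the face, however small that is.
* Proposition 6.1 resembles the satisfiability coding lemma [17]. The rescaling of normal components in its proof is familiar from Steiner formulae [13].
* Summing concavity inequalities over facets to locate an eigenvalue follows the Bochner method for mixed volumes [19].
* Adjusting auxiliary weights along a central path is an idea of [11].
* Section 4.2 uses resistance sampling [20] and the halving scheme of [9].

## 5. An example from reservoir management

Consider a reservoir over $n$ periods, as in [1]. The releases satisfy $0\le x_i\le\bar x$. The inflows $g_i$ are jointly Gaussian, and their partial sums have positive variances. One maximizes a linear profit subject to
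$$\mathbb P\Big(l_*\le l_0+\sum_{i\le k}(g_i-x_i)\le l^*\quad(k=1,\dots,n)\Big)\ge p .$$
Here $m=\nu=2n$, and $x^0$ is the center of the box. The matrix $A$ has rank at most $n$, so the distribution is singular. Even for independent inflows of equal variance, the rows for periods $k$ and $k+1$ are nearly parallel: their correlation satisfies $1-\rho^2=1/(k+1)$.

Neither feature affects the bounds. If the problem is feasible and $2/3\le p<1$, Theorems 3.3 and 4.1 give $\sqrt n$ Newton steps and $n^{3/2}$ probabilities, up to powers of $\log(nR/\varepsilon)$. The general cutting plane bounds are $n$ steps and $n^2$ probabilities.

## 6. Appendix

Let $F$ be standardized regular and $z$ arbitrary. Put $P=\{Ax\le z\}$ and $g=F(z)$. Let $\bar x$ be the mean of $\gamma$ conditioned on $P$, and put $\beta=z-A\bar x\ge0$. Jensen's inequality, applied to $e^{\bar x^Tx}$, gives $|\bar x|^2\le2\log(1/g)$.

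**Proposition 6.1.** *With $\Lambda=\log(em/g)$, one has $\sum_j\beta_jF_j(z)\le C\Lambda^3g$.*

*Proof.* Under the conditioned measure, $z_j-a_j^Tx$ is nonnegative and has density at most $1/(g\sqrt{2\pi})$. Its mean $\beta_j$ is therefore at least $g$. So $P$ contains the ball of radius $g$ about $\bar x$.

Let $P_t=\bar x+t(P-\bar x)$ and $\theta=1/(200\Lambda)$. The function $\log\gamma(P_t)$ is concave, and its derivative at $1$ is $\sum_j\beta_jF_j/g$. It thus suffices to prove
$$\gamma(P_{1-\theta})\ge g\,e^{-C\Lambda^2}.\tag{17}$$

Let $\Pi$ be the nearest point projection onto $P_{1-2\theta}$, and put $v(x)=x-\Pi x$. Partition space according to the face that contains $\Pi x$ in its relative interior. On each cell, $v$ is affine. Its linear part is the orthogonal projection $\mathrm{pr}_E$ onto the span $E$ of the active rows, and $v\in E$. Write $k(x)=\dim E$. For $r>0$, the map
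$$S_rx=\Pi x+r\,v(x)$$
is a bijection that preserves the cells and has Jacobian $r^{k(x)}$.

Call $x$ *good* if $|\mathrm{pr}_Ex|^2\le12k\Lambda$ for every $k\ge1$ and every $k$-dimensional subspace $E$ spanned by rows of $A$. There are at most $m^k$ such subspaces, and $\int e^{|\mathrm{pr}_Ex|^2/4}d\gamma=2^{k/2}$. So the points that are not good have measure at most
$$\sum_{k\ge1}m^k2^{k/2}e^{-3k\Lambda}\le g/3.$$

Let $x\in P$ be good, with $k=k(x)$. Since $x-2\theta(x-\bar x)\in P_{1-2\theta}$, the projection inequality gives $|v|^2\le2\theta\,v^T(x-\bar x)$. Hence
$$|v|\le10\theta\sqrt{k\Lambda},\qquad|x^Tv|+\tfrac12|v|^2\le k/5 .$$
Now $S_rx=x+(r-1)v$. So for $0<r\le2$ and every Borel set $U$ of good points of $P$, a change of variables gives
$$\gamma(S_rU)\ge\int_U\big(re^{-1/5}\big)^{k(x)}\,d\gamma(x).\tag{18}$$

First take $r=2$. Since $2e^{-1/5}>3/2$, the good points of $P$ with $k>5\Lambda$ have measure at most $(2/3)^{5\Lambda}\le g/3$. Thus the set $U$ of good points of $P$ with $k\le5\Lambda$ has measure at least $g/3$. On this set, $|v|\le23\theta\Lambda$.

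Next take $r=g/(23\Lambda)$. Every point of $S_rU$ is within distance $\theta g$ of $P_{1-2\theta}$. Since $P$ contains the ball of radius $g$ about $\bar x$, convexity gives $S_rU\subset P_{1-\theta}$. As $\log(1/r)\le C\Lambda$, (18) implies (17). □

*Proof of Lemma 3.1.* Suppose the assertion for $G=F$ holds up to order $i$ in every dimension. Then it also holds up to order $i$ for the other two functions. Indeed, the linear map $T_j$ of Theorem 1.1 satisfies
$$|T_jv|_{T_jz}\le|v|_z,$$
and $|v_j|\le(1+|z_j|)|v|_z$. Moreover, $z_j^2\le2\log(1/F_j)$ and $F^{(j)}(T_jz)\ge F_j$. So the Leibniz rule gives the assertion for $F_j$. The same argument then applies to
$$(1-\rho_{jk}^2)^{1/2}F_{jk}=\varphi(z_j)F^{(j)}_k(T_jz).$$

We prove the assertion for $F$ by induction on $i$, the case $i=0$ being trivial. Write each direction as
$$\alpha z+Ay=\alpha\beta+A(y+\alpha\bar x).$$
By multilinearity and the bound on $|\bar x|$, it suffices to consider the directions $\beta$ and $Ay$ with $|y|=1$.

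Suppose all directions have the form $Ay_l$. Since $F(z+Ay)=\gamma(P+y)$, differentiating the density bounds the derivative by
$$C_i\int_P\prod_l(1+|y_l^Tx|)\,d\gamma\le C_i'\,g\log^{i/2}(e/g).$$
The last step uses Hölder's inequality and the Gaussian tail bound.

Otherwise one direction is $\beta$, and the derivative equals $\sum_j\beta_jD^{i-1}F_j[\cdots]$. By the induction hypothesis and $|\beta|_z\le1+|\bar x|$, its absolute value is at most
$$C\Lambda^C\sum_j\beta_jF_j\log^C(em/F_j),$$
with constants depending on $i$. For the terms with $F_j\ge(g/(em))^2$, the logarithm is at most $3\Lambda$, and Proposition 6.1 bounds their sum. For the other terms,
$$\beta_j\le|z_j|+|\bar x|\le C\log^{1/2}(1/F_j).$$
Each of these terms is therefore at most $C\Lambda^C\sqrt{F_j}\le C\Lambda^Cg/m$. This completes the induction. □

**Lemma 6.1.** *A centered triple with $e^{-C\ell}\le t\le\bar t/2$ can be obtained by solving one scalar equation.*

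*Proof.* Let $a>\Phi^{-1}(p^{1/m})>0$ solve
$$m\,\varphi(a)/\Phi(a)=\vartheta\Delta,\qquad\Delta:=v_0+m\log\Phi(a).$$
On this range the left-hand side decreases to zero and the right-hand side increases from zero, so the solution exists and is unique. From $-\log\Phi(a)\le2\varphi(a)/\Phi(a)$ we get $v_0-\Delta\le2\vartheta\Delta$. Hence $\Delta\ge\varepsilon/2$, $\varphi(a)\ge e^{-C\ell}$ and $a\le C\ell$.

Take $y=e^{C_2\ell}$ with a large absolute constant $C_2$, and put
$$x=x^0,\qquad w=\frac{Bx^0+b+y\mathbf 1}{1+a\vartheta},\qquad\tau=\vartheta w,\qquad u=a\tau,\qquad t=\frac1M\Big(\frac1y+\sum_j\frac1{w_j}\Big).$$
In the rest of the proof, $C$ does not depend on $C_2$.

By (11), $F^\tau(u)$ and $\tau_jF^\tau_j(u)$ differ from $\Phi(a)^m$ and $\varphi(a)\Phi(a)^{m-1}$, respectively, by at most $m/\min_k\tau_k$. The equation for $a$ therefore gives
$$V(u)<v_0,\qquad|T\lambda_jw_j-1|\le e^{C\ell}/y.$$
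So the pair is controlled.

The choice of $t$ makes $\partial\Psi/\partial y$ vanish, and $\nabla\Theta(x^0)=0$. Thus
$$D\Psi[h]=t\,c^Th_x-\sum_j\frac{(Bh_x)_j}{w_j}+\sum_j(1-T\lambda_jw_j)\frac{h_{u,j}}{w_j}.$$
Let $\|h\|\le1$. Then $x^0\pm h_x\in X$, so $|c^Th_x|\le1$ and $\|Bh_x\|_\infty\le R$. From $h_u=Bh_x+h_y\mathbf 1-h_w$ and (12) we also get $|h_{u,j}|/w_j\le C\ell$. Hence $|D\Psi[h]|\le e^{C\ell}/y\le\eta$ for large $C_2$.

Finally, $1/(My)\le t\le e^{C\ell}/y$, which gives the bounds on $t$. □
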